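# Logarithmic Regret without Exploration for Almost Every Nonlinear Control Task

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study learning to control an unknown nonlinear system through repeated interaction. Known logarithmic regret guarantees assume that the optimal policy generates informative data. This assumption fails for the linear quadratic regulator and can rarely be checked in advance. We prove that such failures are exceptional. Consider any model class of linear growth that is analytic in the inputs and the unknown parameters. For almost every cost function, every certainty equivalent policy distinguishes every pair of distinct models. As a consequence, greedy least squares control, with no exploration and no tuning, has regret $(\kappa+o(1))\log N$ at almost every system, for an explicit finite $\kappa$. No learner improves on $\kappa$ on a set of systems of positive measure. We assume no excitation, identifiability, convexity, or smoothness of the optimal controller. For bounded dynamics, the upper bound also holds along a single trajectory.

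## 1 Introduction

A controller acting on an unknown system also decides which data it will see. If it simply trusts its current model, it may never collect the data that would refute that model (Borkar and Varaiya, 1979). The standard illustration is the linear quadratic regulator (LQR). Under the feedback $u=Kx$ only $A+BK$ is visible, and the optimal regret grows with the square root of the number of interactions (Simchowitz and Foster, 2020). This example has shaped the view that learning to control requires deliberate exploration. In robotics and medicine, such exploration is expensive and sometimes unacceptable.

Wang, Lee, Ziemann and Matni (2025) showed that nonlinearly parameterized systems can admit polylogarithmic regret. Their theorem has three main hypotheses: the optimal policy is persistently exciting, an identifying exploration policy is supplied, and the optimal controller depends smoothly on the parameter. The first and third concern the solution of an unknown optimal control problem. Their result therefore leaves open whether fast learning is a rare accident or the usual state of affairs. We ask: **does a typical nonlinear control task admit logarithmic regret, and does it require any exploration?**

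### 1.1 Contribution

We show that logarithmic regret is typical, and that exploration typically cannot improve even its leading constant.

**Theorem 1 (Informal).** *Fix any analytic model class of linear growth. For almost every cost function and almost every true parameter, certainty equivalence without exploration has regret $(\kappa+o(1))\log N$, and the constant $\kappa$ is optimal.*

Here "almost every cost function" means with probability one after adding an arbitrarily small smooth random field to any given cost. The field is drawn once and is the same at every time step. In this sense, the tasks that force square-root regret on a positive fraction of systems form a null set.

The reason is a dimension count. Process noise makes the learner observe the closed loop at a continuum of states. To confuse two models, a policy must choose, at every one of those states, an input on which the two models agree. These are infinitely many constraints, and the model class has only finitely many parameters with which to meet them.

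Two difficulties stand in the way of a proof. First, perturbing the cost also changes the value function, which could cancel the perturbation. Second, optimal policies of nonconvex problems can jump as the state, the cost or the parameter varies. Our arguments therefore never differentiate a policy.

### 1.2 Related Work

**Logarithmic Regret and Greedy Algorithms.** Sharp logarithmic regret goes back to Lai and Robbins (1985). Lai (1986) and Lai and Zhu (1991) obtained logarithmic laws for minimum variance control and for nonlinear prediction. In contextual bandits, greedy algorithms succeed when the contexts are diverse or are perturbed in every round (Kannan et al., 2018; Bastani et al., 2021). Slivkins et al. (2025) characterize the success of greedy play in structured bandits by a self-identifiability property. We leave the states and dynamics untouched, and prove that a property of this kind holds for almost every objective.

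**Closed-Loop Identifiability and Adaptive Control.** Lin et al. (1985) asked whether self-tuning works for general cost criteria, and found that it can fail outside minimum variance control; see also Polderman (1986). Theorems 2, 3 and 6 give a positive answer for almost every criterion in our setting. It is classical that nonlinear feedback can make a linear system identifiable (Ljung, 1999). Here the system is nonlinear and the feedback is dictated by optimality.

For linear quadratic problems, logarithmic or polylogarithmic regret is known under side information or identifiability conditions (Faradonbeh et al., 2020; Cassel et al., 2020; Basei et al., 2022; Liu, 2026a; Vignola et al., 2026). Liu (2026b) classifies minimax rates for affine LQG families. For nonlinear systems, Kakade et al. (2020) obtain square-root regret with linear parameterizations, and Li (2026) obtains polynomial rates for tracking without excitation. The closest result to ours is that of Wang et al. (2025). We remove their three hypotheses above for almost every task, and replace their polylogarithmic bound by an exact and optimal asymptotic.

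**Learning in Dynamical Systems.** Our dimension count is in the spirit of the generic identification theorem of Sontag (2002), where the experiments can be chosen freely. Finite-dimensional probes of function spaces come from Hunt et al. (1992), and generic uniqueness by convex analysis follows Mañé (1996). The trace of a task Hessian against an inverse Fisher information appears in Wagenmaker et al. (2023) and Lee et al. (2024), under smoothness of the optimal controller. Ziemann and Sandberg (2024) apply the van Trees inequality to regret. The almost-everywhere form of our converse follows the tradition of Le Cam (1953) and Rissanen (1984).

### 1.3 Notation

We write $|\cdot|$ for Euclidean and operator norms, $D^i$ for derivatives of order $i$, $A^+$ for the pseudoinverse, and $|v|_H^2=v^\top Hv$. The letter $C$ denotes a finite constant that may change between occurrences. In Euclidean space, "almost every" refers to Lebesgue measure.

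## 2 Problem Formulation

Consider the system
$$x_{t+1}=f(x_t,u_t,\phi^*)+w_t,\qquad t=1,\dots,T, \tag{1}$$
with $x_t\in\mathbb R^{d_x}$, $u_t\in\mathbb R^{d_u}$, fixed $x_1$, horizon $T\ge2$, and independent noise $w_t\sim\mathcal N(0,\sigma^2\mathrm{Id})$, $\sigma>0$. The function $f$ is known. The unknown $\phi^*$ lies in a known closed ball $\Phi\subset\mathbb R^d$.

A *task* is a known sequence of costs $c=(c_1,\dots,c_{T+1})$. A *policy* is a Borel rule that selects $u_t$ from the history of the episode and an independent random seed. Its cost and suboptimality are
$$J(\pi,\phi)=\mathbb E_\pi^\phi\Big[\sum_{t=1}^Tc_t(x_t,u_t)+c_{T+1}(x_{T+1})\Big],\qquad \Delta(\pi,\phi)=J(\pi,\phi)-J^*(\phi), \tag{2}$$
where $J^*(\phi)$ is the infimum over all policies.

Let $\Pi_K$ be the set of policies with $\mathbb E_\pi^\phi|u_t|^8\le K$ for all $t$ and all $\phi\in\Phi$. A *learner* measurably chooses $\pi_n\in\Pi_K$ from the earlier episodes and then observes a trajectory of (1). The constant $K$ is arbitrary and may depend on the learner, so Gaussian exploration noise is allowed. The expected regret is
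$$\operatorname{Regret}(N,\phi)=\mathbb E^\phi\sum_{n=1}^N\Delta(\pi_n,\phi).$$

### 2.1 Certainty Equivalent Control

For a parameter $\phi$, set $V_{T+1}=c_{T+1}$ and
$$G_t(y)=\mathbb E\,V_{t+1}(y+w),\qquad Q_t(x,u)=c_t(x,u)+G_t(f(x,u,\phi)),\qquad V_t(x)=\min_uQ_t(x,u). \tag{3}$$
Let $U_t(x,\phi)$ be the set of minimizers. The certainty equivalent policy $\pi^*(\phi)$ is any Borel selection from these sets, for instance the lexicographic minimum. Telescoping (3) gives
$$\Delta(\pi,\phi)=\mathbb E^\phi_\pi\sum_{t=1}^T\big(Q_t(x_t,u_t)-V_t(x_t)\big). \tag{4}$$

We say that the optimal policy is *unique at* $\phi$ if $U_1(x_1,\phi)$ is a singleton and, for $t\ge2$, $U_t(x,\phi)$ is a singleton for almost every $x$.

### 2.2 Assumptions

The following two assumptions are in force throughout.

**Assumption 1 (Dynamics).** For each $x$, the map $(u,\phi)\mapsto f(x,u,\phi)$ is real analytic on $\mathbb R^{d_u}\times O$, where $O\supset\Phi$ is an open ball. For $0\le i\le3$, the derivative $D^i_\phi f$ is jointly continuous and satisfies $|D_\phi^if|\le L(1+|x|+|u|)$ for $\phi\in\Phi$.

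**Assumption 2 (Costs).** The costs are continuous, and $c_t(x,\cdot)$ is $C^2$ for each $x$. Moreover,
$$L^{-1}|u|^2-L\le c_t(x,u)\le L(1+|x|+|u|)^2,\qquad -L\le c_{T+1}(x)\le L(1+|x|)^2.$$

These conditions cover linear systems with both matrices unknown, pendulum models, and neural networks with $\tanh$ activations. The parameterization may be redundant. We call $\phi$ and $\phi'$ *equivalent* if $f(\cdot,\cdot,\phi)=f(\cdot,\cdot,\phi')$.

To define a typical task, let $\mathcal C$ be the separable Banach space of $C^2$ functions $g(x,u)$ that vanish at infinity together with their first two derivatives. Its $C^2$ norm is written $\|g\|$. The task $c+g$ has stage costs $c_t+g$ for $t\le T$, and the same terminal cost as $c$.

**Definition 1.** A property holds for *almost every task* if, for every $c$ satisfying Assumption 2 and every centered Gaussian measure $\gamma$ on $\mathcal C$ with full support, it holds for $c+g$ for $\gamma$-almost every $g$.

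For example, take $g=\varepsilon\sum_j2^{-j}Z_je_j$, where the $Z_j$ are independent standard normals, the $e_j$ are unit vectors with dense span, and $\varepsilon>0$ is arbitrary.

Finally, we name the identifiability property that we will prove to be typical.

**Definition 2.** A *discrepancy* is a function $F(x,u)$, not identically zero, of the form
$$f(x,u,\phi)-f(x,u,\phi')\qquad\text{or}\qquad D_\phi f(x,u,\phi)v,$$
where $\phi,\phi'\in\Phi$ and $|v|\le1$. A task is *revealing at stage $t$* if, for every $\hat\phi\in\Phi$ and every discrepancy $F$, there is a state $x$ such that $F(x,u)\ne0$ for all $u\in U_t(x,\hat\phi)$.

In a revealing task, any difference between models that some experiment can detect is detected by every certainty equivalent policy, however wrong its estimate. In particular, if any policy is persistently exciting at $\phi^*$, then all certainty equivalent policies are (Lemma 11).

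## 3 Fast Learning without Exploration

Our central result is structural.

**Theorem 2.** *Almost every task (i) is revealing at every stage, and (ii) has a unique optimal policy at almost every $\phi\in\Phi$.*

Part (i) has no exceptional set of parameters. This matters because a learner's estimates could be drawn toward such a set. It allows us to use the simplest adaptive controller.

> **Algorithm 1: Greedy Least Squares**
>
> Choose any $\hat\phi_0\in\Phi$. For $n=1,2,\dots$:
> 1. Play $\pi_n=\pi^*(\hat\phi_{n-1})$ for one episode.
> 2. Let $\hat\phi_n$ be a measurable minimizer over $\Phi$ of $\sum_{m\le n}\sum_{t\le T}|x_{m,t+1}-f(x_{m,t},u_{m,t},\phi)|^2$.

Its regret is described by two matrices. The first is the Fisher information
$$I(\pi,\phi)=\sigma^{-2}\,\mathbb E_\pi^\phi\sum_{t=1}^TD_\phi f(x_t,u_t,\phi)^\top D_\phi f(x_t,u_t,\phi),\qquad I(\phi)=I(\pi^*(\phi),\phi).$$
The second is the curvature $H(\phi)\succeq0$, defined by
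$$\Delta(\pi^*(\phi+\delta),\phi)=\tfrac12|\delta|^2_{H(\phi)}+o(|\delta|^2).$$
Lemma 10 shows that this expansion exists at almost every $\phi$ with a unique optimal policy. Set
$$\kappa(\phi)=\lim_{\varepsilon\downarrow0}\tfrac12\operatorname{tr}\big(H(I+\varepsilon\,\mathrm{Id})^{-1}\big)=\begin{cases}\frac12\operatorname{tr}(HI^+)&\text{if }\ker I\subseteq\ker H,\\ \infty&\text{otherwise.}\end{cases} \tag{5}$$
For LQR, the kernel condition is the controller identifiability of Liu (2026a) and Vignola et al. (2026).

**Theorem 3.** *Suppose the task is revealing at some stage $t\ge2$ and has a unique optimal policy at almost every $\phi$. Then Algorithm 1 has the following properties.*

*(a) For every $\phi^*\in\Phi$, $\Delta(\pi_n,\phi^*)\to0$ almost surely.*

*(b) For almost every $\phi^*\in\Phi$, $\kappa(\phi^*)<\infty$ and $\operatorname{Regret}(N,\phi^*)=(\kappa(\phi^*)+o(1))\log N$.*

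**Theorem 4.** *Suppose the optimal policy is unique at almost every $\phi$. For every learner and every Borel set $E\subseteq\Phi$,*
$$\liminf_{N\to\infty}\frac1{\log N}\int_E\operatorname{Regret}(N,\phi)\,d\phi\ \ge\ \int_E\kappa(\phi)\,d\phi .$$
*In particular, $\limsup_N\operatorname{Regret}(N,\phi)/\log N\ge\kappa(\phi)$ for almost every $\phi$.*

Combining the three theorems gives the formal version of Theorem 1.

**Corollary 5.** *For almost every task, every competing learner, and almost every $\phi^*$,*
$$\lim_{N\to\infty}\frac{\operatorname{Regret}_{\rm Alg.\,1}(N,\phi^*)}{\log N}=\kappa(\phi^*)\le\limsup_{N\to\infty}\frac{\operatorname{Regret}_{\rm competitor}(N,\phi^*)}{\log N},\qquad\kappa(\phi^*)<\infty .$$

*Proof sketch.* Suppose a task is not revealing. At each of $k$ states, some optimal input then lies on a hypersurface determined by the discrepancy. The discrepancy and the estimate have $3d$ parameters in total. For $k=3d+1$, these parameters and the $k$ inputs range over a set of dimension $kd_u-1$.

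Now tilt the cost linearly in $u$ near each of the $k$ states. If the tilts are narrow in $x$, the noise averages out their effect on the value function. The first-order optimality conditions then make the $kd_u$ tilt coefficients a Lipschitz function on that lower-dimensional set, so the bad coefficients form a null set.

For a revealing task, least squares is efficient along the identifiable directions. The optimal value $J^*$ is a minimum of uniformly smooth functions, so Alexandrov's theorem supplies the curvature $H$. Episode $n$ then costs $(\kappa+o(1))/n$. For the converse, we extract a parameter estimate from the policy of an arbitrary learner and apply the van Trees inequality. Appendices A and B give the full proofs. ∎

The upper bound does not depend on resets. In the next statement, $J$ and $I$ denote stationary means per time step, and $\pi^*$, $H$ and $\kappa$ are defined from them as before.

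**Theorem 6 (Single trajectory).** *Suppose in addition that $D^i_\phi f$ is bounded for $0\le i\le3$ and that the stage cost $c$ does not depend on time. Run (1) without resets, starting with $\pi^*(\hat\phi_0)$. At each time $j^3$, $j\ge2$, switch to the certainty equivalent policy of the least squares estimate computed from $x_1,\dots,x_{j^3-1}$. For almost every task and almost every $\phi^*$, we have $\kappa(\phi^*)<\infty$ and*
$$\mathbb E\sum_{t=1}^Nc(x_t,u_t)-NJ^*(\phi^*)=(\kappa(\phi^*)+o(1))\log N .$$

We note the limits of these results. Regret is measured in the cost that the learner optimizes, so perturbing an exceptional task does not give logarithmic regret for the original task. Compared with Wang et al. (2025), we require analyticity rather than four derivatives, our benchmark is the unrestricted optimal policy rather than a parametric class, and we give no explicit burn-in time. Like them, we assume that least squares and planning are solved exactly. The converse is proved only in the episodic setting.

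## 4 Toy Example

The following example shows how the LQR obstruction disappears under a small change of cost. Let
$$x_{t+1}=ax_t+bu_t+w_t,\qquad \phi=(a,b),\quad \sigma=1,\quad x_1=0,\quad T=2,$$
with costs $c_1=u^2$, $c_2=u^2-2\varepsilon u\,p(x)$ and $c_3=x^2$. Here $p$ is smooth, odd and compactly supported, with $\mathbb E[wp(w)]=0$ and $\mathbb E[p(w)^2]=1$.

The optimal second input is
$$u_2=kx_2+s\,p(x_2),\qquad k=-\frac{ab}{1+b^2},\qquad s=\frac{\varepsilon}{1+b^2}.$$
For small $\varepsilon$, the function $Q_1(0,\cdot)$ is even and strictly convex for all $\phi\in\Phi$. Hence $u_1=0$ and $x_2\sim\mathcal N(0,1)$, which gives
$$I=\begin{pmatrix}1&k\\k&k^2+s^2\end{pmatrix},\qquad \tfrac12H=(1+b^2)\big(\nabla k\nabla k^\top+\nabla s\nabla s^\top\big).$$

If $\varepsilon\neq0$, no nonzero linear form in $(x,u)$ vanishes on the graph of the feedback, so the task is revealing at stage 2. We have $v^\top I^{-1}v=v_a^2+(v_b-kv_a)^2/s^2$ and $\partial_bk-k\,\partial_ak=-a/(1+b^2)^2$. Therefore
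$$\kappa(a,b)=\frac{5b^2+a^2/\varepsilon^2}{1+b^2}.$$

At $\varepsilon=0$ the task is linear quadratic and $\kappa=\infty$ whenever $a\ne0$. By Theorem 4, no learner then has logarithmic regret on a set of positive measure. For every small $\varepsilon\ne0$, Algorithm 1 has logarithmic regret with the optimal constant at almost every system.

## 5 Conclusion

For analytic model classes with unconstrained inputs and nondegenerate Gaussian noise, closed-loop identifiability holds for almost every cost. Greedy certainty equivalence is then optimal, including the constant in front of $\log N$. The example shows that this constant can be large near an exceptional task, where exploration may still help over moderate horizons. Quantifying that transition is a natural next step. Another is to treat hard input constraints, where optimal inputs need not move when the cost is tilted.

## References

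- M. Basei, X. Guo, A. Hu, Y. Zhang (2022). Logarithmic regret for episodic continuous-time linear-quadratic reinforcement learning over a finite-time horizon. *JMLR* 23.
- H. Bastani, M. Bayati, K. Khosravi (2021). Mostly exploration-free algorithms for contextual bandits. *Management Science* 67.
- E. Bierstone, P. Milman (1988). Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- V. Bogachev (1998). *Gaussian Measures*. AMS.
- V. Borkar, P. Varaiya (1979). Adaptive control of Markov chains, I. *IEEE TAC* 24.
- A. Cassel, A. Cohen, T. Koren (2020). Logarithmic regret for learning linear quadratic regulators efficiently. *ICML*.
- L. Evans, R. Gariepy (1992). *Measure Theory and Fine Properties of Functions*. CRC.
- M. K. S. Faradonbeh, A. Tewari, G. Michailidis (2020). On adaptive linear-quadratic regulators. *Automatica* 117.
- J. Frisch (1967). Points de platitude d'un morphisme d'espaces analytiques complexes. *Invent. Math.* 4.
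- R. Gill, B. Levit (1995). Applications of the van Trees inequality. *Bernoulli* 1.
- B. Hunt, T. Sauer, J. Yorke (1992). Prevalence. *Bull. AMS* 27.
- S. Kakade, A. Krishnamurthy, K. Lowrey, M. Ohnishi, W. Sun (2020). Information theoretic regret bounds for online nonlinear control. *NeurIPS*.
- S. Kannan, J. Morgenstern, A. Roth, B. Waggoner, Z. S. Wu (2018). A smoothed analysis of the greedy algorithm for the linear contextual bandit problem. *NeurIPS*.
- T. L. Lai (1986). Asymptotically efficient adaptive control in stochastic regression models. *Adv. Appl. Math.* 7.
- T. L. Lai, H. Robbins (1985). Asymptotically efficient adaptive allocation rules. *Adv. Appl. Math.* 6.
- T. L. Lai, G. Zhu (1991). Adaptive prediction in non-linear autoregressive models and control systems. *Statistica Sinica* 1.
- L. Le Cam (1953). On some asymptotic properties of maximum likelihood estimates and related Bayes' estimates. *Univ. California Publ. Statist.* 1.
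- B. Lee, I. Ziemann, G. Pappas, N. Matni (2024). Active learning for control-oriented identification of nonlinear systems. arXiv:2404.09030.
- H. Li (2026). Adaptive control for general nonlinear stochastic systems. arXiv:2610.35182.
- W. Lin, P. R. Kumar, T. Seidman (1985). Will the self-tuning approach work for general cost criteria? *Systems Control Lett.* 6.
- Z. Liu (2026a). Controller identifiability: the boundary between logarithmic and square-root local minimax regret in structured adaptive LQR. arXiv:2609.37063.
- Z. Liu (2026b). Minimax regret rates for adaptive LQG control on fixed parameter sets. arXiv:2611.01739.
- L. Ljung (1999). *System Identification: Theory for the User*. Prentice Hall.
- R. Mañé (1996). Generic properties and problems of minimizing measures of Lagrangian systems. *Nonlinearity* 9.
- J. W. Polderman (1986). On the necessity of identifying the true parameter in adaptive LQ control. *Systems Control Lett.* 8.
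- J. Rissanen (1984). Universal coding, information, prediction, and estimation. *IEEE Trans. Inform. Theory* 30.
- M. Simchowitz, D. Foster (2020). Naive exploration is optimal for online LQR. *ICML*.
- A. Slivkins, Y. Xu, S. Zuo (2025). Greedy algorithm for structured bandits: a sharp characterization of asymptotic success/failure. arXiv:2503.04010.
- E. Sontag (2002). For differential equations with $r$ parameters, $2r+1$ experiments are enough for identification. *J. Nonlinear Sci.* 12.
- L. Vignola, M. Zeilinger, B. Lee (2026). Polylogarithmic regret via certainty equivalence in degenerate LQR. arXiv:2611.21927.
- A. Wagenmaker, G. Shi, K. Jamieson (2023). Optimal exploration for model-based RL in nonlinear systems. *NeurIPS*.
- J. Wang, B. Lee, I. Ziemann, N. Matni (2025). Logarithmic regret for nonlinear control. arXiv:2501.10261.
- I. Ziemann, H. Sandberg (2024). Regret lower bounds for learning linear quadratic Gaussian systems. *IEEE TAC*.

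## Appendix A. Proofs for Generic Identifiability

### A.1 Preliminary Results

For $e\in\mathcal C$, define
$$\bar e(x)=\sup_u|e(x,u)|,\qquad [e]=\sup_y\big(\mathbb E\,\bar e(y+w)^2\big)^{1/2}\le\|e\|.$$
The norm $[e]$ is small when $e$ is bounded and supported on a small set of states. The next lemma shows that the continuation value $G_t$ feels a perturbation only through this weaker norm.

**Lemma 7.** *Fix $R$. The following hold uniformly over $\phi\in\Phi$ and tasks $c+g$ with $\|g\|\le R$.*

*(a) We have $-C\le V_t(x)\le C(1+|x|)^2$ and $Q_t(x,u)\ge|u|^2/C-C$, and every $u\in U_t(x,\phi)$ satisfies $|u|\le C(1+|x|)$. The functions $Q_t$ and $V_t$ are jointly continuous in all arguments, including $(\phi,g)$. The sets $U_t$ are nonempty and compact, and have closed graph.*

*(b) For $y,y'$ in a fixed bounded set,*
$$|\nabla G_t(y;\phi,g)-\nabla G_t(y';\phi',g')|\le C\big(|y-y'|+|\phi-\phi'|+[g-g']\big).$$

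*Proof.* We use backward induction. The bounds on $V_{t+1}$ give $Q_t(x,u)\ge|u|^2/C-C$ and $Q_t(x,0)\le C(1+|x|)^2$. These imply the bounds on $V_t$ and on the minimizers. Dominated convergence makes $G_t$, and hence $Q_t$, jointly continuous. Since the minimizers are locally bounded, $V_t$ is continuous and $U_t$ has closed graph. This proves (a).

Differentiating the Gaussian density gives $\nabla G_t(y)=\sigma^{-2}\mathbb E[wV_{t+1}(y+w)]$ and $|\nabla G_t(y)|+|\nabla^2G_t(y)|\le C(1+|y|)^2$. With $e=g-g'$, we claim that
$$|V_t(x;\phi,g)-V_t(x;\phi',g')|\le\bar e(x)+C[e]+C(1+|x|)^3|\phi-\phi'|.$$
This is trivial at $T+1$. If it holds at $t+1$, the two functions $G_t$ differ by at most $C[e]+C(1+|y|)^3|\phi-\phi'|$. Both minima in (3) may be restricted to $|u|\le C(1+|x|)$. There, $|f|\le C(1+|x|)$ and $f$ is $C(1+|x|)$-Lipschitz in $\phi$. The bound on $\nabla G_t$ then gives the claim at $t$.

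Part (b) follows from the claim, the formula for $\nabla G_t$, the Cauchy–Schwarz inequality, and the bound on $\nabla^2G_t$. ∎

Fix a centered Gaussian measure $\gamma$ with full support, and let $\mathcal H$ be its Cameron–Martin space. We use two standard facts: $\mathcal H$ is dense in $\mathcal C$, and translation by an element of $\mathcal H$ preserves $\gamma$-null sets (Bogachev, 1998, Theorems 3.6.1 and 2.4.5).

**Lemma 8.** *Let $\mathcal B\subset\mathcal C$ be Borel, and let $\lambda\mapsto e_\lambda$ be a linear map from $\mathbb R^m$ to $\mathcal H$. If $\{\lambda:g+e_\lambda\in\mathcal B\}$ is Lebesgue null for every $g$, then $\gamma(\mathcal B)=0$.*

*Proof.* By Fubini's theorem, $\int\gamma(\mathcal B-e_\lambda)\,d\lambda=0$. Thus some Cameron–Martin translate of $\mathcal B$ is null, and so is $\mathcal B$. ∎

### A.2 Proof of Theorem 2(i)

Fix a stage $t$, and put $k=3d+1$ and $m=kd_u$. Write the two types of discrepancy as $F_\xi$, where $\xi=(\phi,\phi')$ or $\xi=(\phi,v)$. For either type, $F_\xi(x,u)$ is analytic in $(u,\xi)$, with $\xi$ ranging over an open subset of $\mathbb R^{2d}$.

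**Step 1: a countable cover of the bad tasks.** Suppose $c+g$ is not revealing at stage $t$, with witnesses $\hat\phi$ and $\xi$. The set of $x$ with $F_\xi(x,\cdot)\not\equiv0$ is open and nonempty. Choose distinct rational points $x^1,\dots,x^k$ in it. For each $j$ there is $u^j\in U_t(x^j,\hat\phi)$ with $F_\xi(x^j,u^j)=0$.

Some component of $F_\xi(x^j,\cdot)$ is a nonzero analytic function, so it vanishes to finite order at $u^j$. Hence one of its partial derivatives in $u$, possibly of order zero, is a function $h_j(u,\xi)$ with
$$h_j(u^j,\xi)=0,\qquad\nabla_uh_j(u^j,\xi)\ne0 .$$

There are countably many choices of the type of discrepancy, the points $x^j$, the components and the derivatives. Fix one choice. Let $\mathcal M$ be the set of all $(\mathbf u,\xi)$, with $\mathbf u=(u^1,\dots,u^k)$, that satisfy the displayed conditions for every $j$. The $k$ equations have independent differentials, because each involves a different $u^j$. Thus $\mathcal M$ is a manifold of dimension $m+2d-k$, and
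$$\dim(\mathcal M\times O)=m+3d-k=m-1 .$$

Exhaust $\mathcal M$ by increasing compact sets $\mathcal M_R\subset\{|\mathbf u|\le R\}$, $R\in\mathbb N$. Define
$$\Gamma(g,\mathbf u,\hat\phi)=\big(\nabla_uQ_t(x^j,u^j;\hat\phi,g)\big)_{j\le k}\in\mathbb R^m .$$
Optimal inputs are critical points of $Q_t(x^j,\cdot)$. Hence every bad $g$ belongs to one of the countably many sets
$$\mathcal B=\big\{g:\ \|g\|\le R,\ \ \Gamma(g,\mathbf u,\hat\phi)=0\text{ for some }(\mathbf u,\xi,\hat\phi)\in\mathcal M_R\times\Phi\big\}.$$
Each such set is closed, by Lemma 7(b) and compactness. It remains to show that $\gamma(\mathcal B)=0$.

**Step 2: perturbations that the value function cannot cancel.** Let $\Lambda_{\mathbf u}e=(\nabla_ue(x^j,u^j))_{j\le k}$. We have
$$\nabla_uQ_t=\nabla_uc_t+\nabla_ug+(D_uf)^\top\nabla G_t(f).$$
By Lemma 7(b), there is $C_0$ such that, whenever $\|g\|,\|g'\|,|\mathbf u|,|\mathbf u'|\le R$,
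$$\big|\Gamma(g,\mathbf u,\hat\phi)-\Gamma(g',\mathbf u',\hat\phi')-\Lambda_{\mathbf u}(g-g')\big|\le C_0\big([g-g']+|\mathbf u-\mathbf u'|+|\hat\phi-\hat\phi'|\big). \tag{6}$$

Take smooth compactly supported functions $\chi$ and $\psi$, with $\chi(u)=1$ for $|u|\le R+1$ and $\psi(0)=1$. For $\lambda=(\lambda_1,\dots,\lambda_k)\in\mathbb R^m$, set
$$e^0_\lambda(x,u)=\chi(u)\sum_{j=1}^k\psi\Big(\frac{x-x^j}r\Big)\lambda_j^\top u .$$
For small $r$, we have $\Lambda_{\mathbf u}e^0_\lambda=\lambda$ whenever $|\mathbf u|\le R$. The noise density is bounded, so $[e^0_\lambda]\le Cr^{d_x/2}|\lambda|$. Fix $r$ so that $C_0[e^0_\lambda]\le|\lambda|/4$.

Now approximate the images of the $m$ basis vectors, in the norm of $\mathcal C$, by elements of $\mathcal H$. This gives a linear map $\lambda\mapsto e_\lambda\in\mathcal H$ with
$$|\Lambda_{\mathbf u}e_\lambda-\lambda|+C_0[e_\lambda]\le|\lambda|/2\qquad\text{for all }\lambda\text{ and all }|\mathbf u|\le R. \tag{7}$$

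**Step 3: counting dimensions.** Fix any $g\in\mathcal C$. Suppose $g+e_\lambda$ and $g+e_{\lambda'}$ lie in $\mathcal B$, with witnesses $(\mathbf u,\xi,\hat\phi)$ and $(\mathbf u',\xi',\hat\phi')$. Both have norm at most $R$, and both values of $\Gamma$ vanish. Hence (6) and (7) give
$$|\lambda-\lambda'|\le2C_0\big(|\mathbf u-\mathbf u'|+|\hat\phi-\hat\phi'|\big).$$
Thus $\lambda$ is a Lipschitz function of its witness. The set $\{\lambda:g+e_\lambda\in\mathcal B\}\subset\mathbb R^m$ is therefore a Lipschitz image of a subset of an $(m-1)$-dimensional manifold, and is Lebesgue null. Lemma 8 gives $\gamma(\mathcal B)=0$. ∎

### A.3 Proof of Theorem 2(ii)

Fix $\phi$, and let $\nu_\pi=\sum_{t\le T}\operatorname{Law}(x_t,u_t)$. The optimal value $J^*(g)$ is concave and Lipschitz in $g$. For $e\in\mathcal H$, the set where its two one-sided derivatives along $e$ differ is Borel, and meets each line in direction $e$ in a countable set. By Lemma 8, for almost every $g$ the value is differentiable along every $e$ in a countable subset of $\mathcal H$ that is dense in $\mathcal C$.

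Fix such a $g$. Every optimal policy satisfies $J^*(g+se)\le J^*(g)+s\int e\,d\nu_\pi$ for all real $s$. So $\int e\,d\nu_\pi$ equals the derivative along $e$, and all optimal policies have the same $\nu_\pi$.

The states $x_t$, $t\ge2$, have densities. The restriction of $\nu_\pi$ to $\{x=x_1\}$ therefore determines $u_1$, and $U_1(x_1,\phi)$ is a singleton.

Suppose that, for some $t\ge2$, the set $A$ of states with several optimal inputs has positive measure. Choose a ball $B$ with $\operatorname{vol}(A\cap B)>0$, so small that $\theta=\operatorname{vol}(B)(2\pi\sigma^2)^{-d_x/2}<1/T$. Let $\pi$ select lexicographic minima. Let $\pi'$ agree with $\pi$, except that it selects the lexicographic maximum on $A\cap B$ at stage $t$. Both policies are optimal.

Put $p=\mathbb P(x_t\in A\cap B)>0$ and $W=\{(x,\pi_t(x)):x\in A\cap B\}$. We compute $\nu_\pi(W)-\nu_{\pi'}(W)$ stage by stage. Stages before $t$ contribute zero, and stage $t$ contributes $p$. Under common noise the two trajectories coincide unless $x_t\in A\cap B$. Given that event, each later state lies in $B$ with probability at most $\theta$. Hence
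$$\nu_\pi(W)-\nu_{\pi'}(W)\ge p(1-T\theta)>0,$$
a contradiction.

So for each $\phi$, the optimal policy is unique for almost every $g$. The diameter of $U_t$ is upper semicontinuous in $(x,\phi,g)$, so uniqueness is a Borel condition on $(\phi,g)$. Fubini's theorem finishes the proof. ∎

## Appendix B. Proofs for Fast Learning

From now on the task is fixed. By Lemma 7(a), we may take $K$ large enough that $\Pi_K$ contains every certainty equivalent policy.

### B.1 Curvature of the Optimal Value

**Lemma 9.** *Uniformly over $\pi\in\Pi_K$ and $\phi\in\Phi$, the function $J(\pi,\cdot)$ has a second-order Taylor expansion with bounded coefficients and remainder $O(|\delta|^3)$, and $I(\pi,\cdot)$ is bounded and Lipschitz.*

*If the optimal policy is unique at $\phi$, and $\pi^j\in\Pi_K$ satisfy $\Delta(\pi^j,\phi)\to0$, then $\nabla^2_\phi J(\pi^j,\phi)$ and $I(\pi^j,\phi)$ converge to their values at the policy $\pi^*(\phi)$.*

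*Proof.* Given the seed, the states have a density $p_\phi$ that is a product of $T$ Gaussian densities. Let $Z$ be one plus the largest norm of a state or input in the episode, and let $W=1+\max_t|x_{t+1}-f(x_t,u_t,\phi)|$. Under $p_\phi$, both have uniformly bounded eighth moments.

For $i\le3$ we have $|D_\phi^ip_\phi|\le C(ZW)^ip_\phi$. The episode cost, the integrand of $I$, and the $\phi$-derivative of that integrand are all bounded by $CZ^2$. By Hölder's inequality, $\mathbb E[Z^5W^3]$ is uniformly bounded. Taylor's formula with integral remainder and Fubini's theorem now give the first assertion. They also give
$$\nabla^2_\phi J(\pi,\phi)=\mathbb E_\pi^\phi\big[\text{episode cost}\cdot D^2_\phi p_\phi/p_\phi\big].$$

For the second assertion, run all policies with the same noise, and let $(x_t,u_t)$ be the optimal trajectory. By (4), every subsequence has a further subsequence along which $Q_t(x^j_t,u^j_t)-V_t(x^j_t)\to0$ almost surely, for all $t$.

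Suppose $x_t^j\to x_t$. Coercivity of $Q_t$ keeps $u_t^j$ bounded, and every limit point lies in $U_t(x_t,\phi)$, which is almost surely a singleton. Thus $u^j_t\to u_t$ and $x^j_{t+1}\to x_{t+1}$. By induction the trajectories converge almost surely. The integrands of $\nabla_\phi^2J$ and $I$ are continuous in the trajectory. They are bounded by $CZ^4W^2$, which is bounded in $L^{4/3}$. Their expectations therefore converge. ∎

In particular, $\Delta(\pi,\cdot)$ is bounded and Lipschitz, uniformly over $\Pi_K$. Moreover, for a large $C$, every $J(\pi,\phi)-C|\phi|^2$ is concave in $\phi$, and so is their infimum $J^*(\phi)-C|\phi|^2$. Alexandrov's theorem states that a concave function has a second-order Taylor expansion at almost every point (Evans and Gariepy, 1992, Section 6.4).

Call an interior point $\phi\in\Phi$ *regular* if $J^*$ has such an expansion at $\phi$ and the optimal policy is unique at $\phi$.

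**Lemma 10.** *Let $\phi$ be regular, and set*
$$H=\nabla^2_\phi J(\pi,\phi)\big|_{\pi=\pi^*(\phi)}-\nabla^2J^*(\phi),\qquad b(\pi)=\nabla_\phi J(\pi,\phi)-\nabla J^*(\phi).$$
*There is a positive function $\omega$, with $\omega(\eta)\to0$ as $\eta\to0$, such that*
$$\big|\Delta(\pi,\phi+\delta)-\Delta(\pi,\phi)-b(\pi)^\top\delta-\tfrac12\delta^\top H\delta\big|\le\omega(\eta)|\delta|^2 \tag{8}$$
*whenever $\pi\in\Pi_K$, $\Delta(\pi,\phi)\le\eta$ and $|\delta|\le\eta$. Moreover, $b(\pi^*(\phi))=0$ and $H\succeq0$. Uniformly over policies $\pi\in\Pi_K$ that are optimal for $\phi+\delta$,*
$$\Delta(\pi,\phi)=\tfrac12|\delta|_H^2+o(|\delta|^2). \tag{9}$$

*Proof.* Subtract the expansion of $J^*$ from that of $J(\pi,\cdot)$. The second assertion of Lemma 9 lets us replace the Hessian at $\pi$ by the Hessian at $\pi^*(\phi)$, which gives (8). Taking $\pi=\pi^*(\phi)$ and using $\Delta\ge0$ gives $b(\pi^*(\phi))=0$ and $H\succeq0$.

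Let $\pi$ be optimal for $\phi+\delta_0$, and put $a=|\delta_0|$. Then $\Delta(\pi,\phi)\le Ca$. So (8) holds on the ball of radius $2a$, with $\omega\to0$ as $a\to0$. The quadratic
$$q(\delta)=\Delta(\pi,\phi)+b(\pi)^\top\delta+\tfrac12|\delta|_H^2$$
satisfies $|q(\delta_0)|\le\omega a^2$, and $q\ge-4\omega a^2$ on that ball. Moving from $\delta_0$ a distance $\sqrt\omega\,a$ against the gradient shows that $|\nabla q(\delta_0)|\le(5+|H|)\sqrt\omega\,a$. Therefore
$$\Delta(\pi,\phi)=q(0)=q(\delta_0)-\nabla q(\delta_0)^\top\delta_0+\tfrac12|\delta_0|_H^2=\tfrac12|\delta_0|_H^2+o(a^2).\qquad∎$$

### B.2 Results for Revealing Tasks

**Lemma 11.** *Suppose the task is revealing at a stage $t\ge2$. Let $\Xi$ be a compact set of indices such that $F_\xi$ is a discrepancy for every $\xi\in\Xi$. Then*
$$\inf\Big\{\mathbb E^{\phi^*}_{\pi^*(\hat\phi)}|F_\xi(x_t,u_t)|^2:\ \phi^*,\hat\phi\in\Phi,\ \xi\in\Xi\Big\}>0 .$$

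*Proof.* By Lemma 7(a), the function $\min_{u\in U_t(x,\hat\phi)}|F_\xi(x,u)|$ is lower semicontinuous in $(x,\hat\phi,\xi)$. For each $(\hat\phi,\xi)$, it is positive at some $x$. It is therefore bounded away from zero on the product of a ball of states and a neighborhood of $(\hat\phi,\xi)$. Finitely many of these neighborhoods cover $\Phi\times\Xi$.

The state $x_t$ is a vector with uniformly bounded second moment plus independent Gaussian noise. It thus visits each of the finitely many balls with probability bounded away from zero. ∎

The next lemma removes redundant parameters. It uses two facts of analytic geometry.

- The ring of real analytic functions near a compact semianalytic set is Noetherian (Frisch, 1967).
- The image of a closed ball under an analytic map of maximal rank $r_0$ is a compact subanalytic set of dimension $r_0$. Outside a closed subanalytic subset of smaller dimension, it is an $r_0$-dimensional analytic submanifold (Bierstone and Milman, 1988).

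**Lemma 12.** *For almost every $\phi^*\in\Phi$, there is a subspace $S\subseteq\mathbb R^d$ with the following properties.*

*(a) $S^\perp=\{v:D_\phi f(\cdot,\cdot,\phi^*)v\equiv0\}$. Each $v\in S^\perp$ is the velocity at $\phi^*$ of a smooth curve of parameters equivalent to $\phi^*$.*

*(b) For all small $r>0$, the set $\mathcal O_r$ of parameters in $\Phi$ that are equivalent to a point of $S_r=\{\phi^*+\delta:\delta\in S,\ |\delta|<r\}$ is open in $\Phi$.*

*Proof.* As $z=(x,u)$ varies, the components of $f(z,\phi)-f(z,\phi')$ generate an ideal of analytic functions near $\Phi\times\Phi$. Finitely many of them generate it. Hence there are $z_1,\dots,z_l$ such that two parameters in $\Phi$ are equivalent exactly when they have the same value of $\Psi(\phi)=(f(z_i,\phi))_{i\le l}$.

The differential $D\Psi$ has its maximal rank $r_0$ on an open set of full measure. If $r_0=0$, take $S=\{0\}$. Otherwise, let $Y_0$ be the lower-dimensional exceptional subset of $Y=\Psi(\Phi)$. Near a point of maximal rank, $\Psi$ is a submersion onto an $r_0$-dimensional manifold. Consequently $\Psi^{-1}(Y_0)$ is null.

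Take an interior point $\phi^*$ of maximal rank with $\Psi(\phi^*)\notin Y_0$, and let $S=(\ker D\Psi(\phi^*))^\perp$. Near $\phi^*$, the fiber of $\Psi$ is a manifold with tangent space $S^\perp$, and $f(z,\cdot)$ is constant on it for every $z$. Conversely, $D_\phi f\,v\equiv0$ implies $D\Psi\,v=0$. This proves (a).

For small $r$, the restriction of $\Psi$ to $S_r$ is an immersion into the manifold $Y\setminus Y_0$, which has the same dimension. Its image is thus open in $Y$, and $\mathcal O_r$ is the preimage of that image. ∎

### B.3 Proof of Theorem 3

**Step 1: concentration.** Define
$$\ell_m(\phi)=\frac1{2\sigma^2}\sum_{t\le T}\big(|x_{m,t+1}-f(x_{m,t},u_{m,t},\phi)|^2-|w_{m,t}|^2\big),\qquad\mathcal L_n=\sum_{m\le n}\ell_m .$$
Then $\mathcal L_n(\hat\phi_n)\le\mathcal L_n(\phi^*)=0$. The conditional mean of $\ell_m$ given the earlier episodes is
$$\bar\ell_m(\phi)=\frac1{2\sigma^2}\mathbb E_{\pi_m}^{\phi^*}\sum_{t\le T}|f(x_t,u_t,\phi)-f(x_t,u_t,\phi^*)|^2 .$$
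It satisfies $\nabla\bar\ell_m(\phi^*)=0$ and $\nabla^2\bar\ell_m(\phi^*)=I(\pi_m,\phi^*)$.

By Lemma 7(a), for $i\le3$ the variables $\sup_\Phi|D^i\ell_m|$ have uniformly bounded conditional moments of every order. In particular, $D^3\bar\ell_m$ is uniformly bounded.

Let $M_n=\sum_{m\le n}(\ell_m-\bar\ell_m)$, and fix $p>\max(d,4)$. Burkholder's inequality gives $\mathbb E|D^iM_n(\phi)|^p\le Cn^{p/2}$ for each $\phi$ and $i\le3$. Integrating over $\Phi$ and using the Sobolev embedding $W^{3,p}\subset C^2$, we obtain
$$\mathbb E\|M_n\|_{C^2(\Phi)}^p\le Cn^{p/2}. \tag{10}$$

**Step 2: consistency.** Let $A\subset\Phi$ be compact and contain no parameter equivalent to $\phi^*$. By Lemma 11, all $\bar\ell_m$ exceed a common positive constant on $A$. Since $\mathcal L_n(\hat\phi_n)\le0$, (10) gives
$$\mathbb P(\hat\phi_n\in A)=O(n^{-2}). \tag{11}$$
By the Borel–Cantelli lemma, the distance from $\hat\phi_n$ to the equivalence class of $\phi^*$ tends to zero almost surely. For $\phi'$ in this class,
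$$\Delta(\pi_{n+1},\phi^*)=\Delta(\pi_{n+1},\phi')\le C|\hat\phi_n-\phi'|.$$
This proves (a).

**Step 3: the constant is finite.** Now let $\phi^*$ be regular and satisfy Lemma 12, and write $H$ and $I$ for the matrices at $\phi^*$. Lemma 11, applied to the unit sphere of $S$, gives $\mu>0$ such that $I(\pi^*(\hat\phi),\phi^*)\succeq3\mu$ on $S$ for all $\hat\phi$. Together with Lemma 12(a), this shows that $\ker I=S^\perp$.

Along a curve of parameters equivalent to $\phi^*$, the function $\Delta(\pi^*(\phi^*),\cdot)$ vanishes. By (8), $v^\top Hv=0$ for every $v\in S^\perp$. Hence $\ker I\subseteq\ker H$, and $\kappa(\phi^*)=\frac12\operatorname{tr}(HI^+)<\infty$.

**Step 4: efficiency.** Choose $r$ so small that Lemma 12(b) holds and, at every point of $S_r$, $\nabla^2\bar\ell_m\succeq2\mu$ on $S$. Let $\mathcal E_n$ be the event that $\hat\phi_n\in\mathcal O_r$ and $\|M_n\|_{C^2}\le n\mu$. By (10), and by (11) with $A=\Phi\setminus\mathcal O_r$, we have $\mathbb P(\mathcal E_n^c)=O(n^{-2})$.

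On $\mathcal E_n$, the estimate $\hat\phi_n$ is equivalent to a point $\phi^*+\delta_n\in S_r$. This point is the unique minimizer of the strongly convex function $\mathcal L_n|_{S_r}$. Set $\delta_n=0$ outside $\mathcal E_n$.

The normalized score $\zeta_n=-\nabla\mathcal L_n(\phi^*)/\sqrt n$ lies in $S$, and is bounded in $L^4$ by (10). On $\mathcal E_n$, the first-order condition reads
$$A_n\sqrt n\,\delta_n=\zeta_n,$$
where $A_n\succeq\mu$ is the restriction to $S$ of the quadratic form $n^{-1}\int_0^1\nabla^2\mathcal L_n(\phi^*+s\delta_n)\,ds$. Hence $\sqrt n\,\delta_n$ is bounded in $L^4$.

By part (a) and Lemma 9,
$$\frac1n\sum_{m\le n}\nabla^2\bar\ell_m(\phi^*)\longrightarrow I\quad\text{in }L^1. \tag{12}$$
With (10) and the bound on $D^3\bar\ell_m$, this gives $A_n\to I|_S$ in probability. Therefore $\sqrt n\,\delta_n-I^+\zeta_n\to0$ in probability, and also in $L^2$ by the $L^4$ bounds.

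The score is a martingale, so $\mathbb E\zeta_n\zeta_n^\top$ equals the expectation of the left side of (12). It follows that
$$n\,\mathbb E\,\delta_n\delta_n^\top\to I^+II^+=I^+ .$$

On $\mathcal E_n$, the policy $\pi_{n+1}$ is optimal for $\phi^*+\delta_n$. By (9), the uniform integrability of $n|\delta_n|^2$, and the boundedness of $\Delta$,
$$n\,\mathbb E\,\Delta(\pi_{n+1},\phi^*)\to\tfrac12\operatorname{tr}(HI^+)=\kappa(\phi^*).$$
Summing over $n$ proves (b). ∎

### B.4 Proof of Theorem 4

Write $r_n(\phi)=\mathbb E^\phi\Delta(\pi_n,\phi)$. Fix $\varepsilon>0$. Let $\rho$ be a smooth density, supported in a ball $\{|h|\le R\}$, whose Fisher information matrix is $\varepsilon\,\mathrm{Id}$. A rescaled square of a radial bump function has this property. Write $\phi_h=\phi+h/\sqrt n$.

Let $\phi$ be a regular Lebesgue density point of $E$. We claim that, along any sequence of $n\to\infty$ with $\operatorname{Regret}(n,\phi)/n\to0$,
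$$\liminf\int\rho(h)\,\mathbf 1_E(\phi_h)\,n\,r_n(\phi_h)\,dh\ \ge\ \tfrac12\operatorname{tr}\big(H(\phi)(I(\phi)+\varepsilon\,\mathrm{Id})^{-1}\big). \tag{13}$$

**Step 1: every policy encodes an estimate.** For $\pi\in\Pi_K$, let $\hat h(\pi)$ be the minimizer of least norm, over $|h|\le R$, of the convex quadratic
$$q(h)=n\Delta(\pi,\phi)+\sqrt n\,b(\pi)^\top h+\tfrac12|h|_H^2 .$$
By optimality, $q(h)\ge q(\hat h)+\frac12|h-\hat h|_H^2$ on this ball.

If $\Delta(\pi,\phi)\le n^{-1/4}$, then (8) gives $n\Delta(\pi,\phi_h)=q(h)+o(1)$ uniformly. In particular, $q(\hat h)\ge-o(1)$. If instead $\Delta(\pi,\phi)>n^{-1/4}$, then $n\Delta(\pi,\phi_h)\ge n^{3/4}-CR\sqrt n\to\infty$. In both cases,
$$n\Delta(\pi,\phi_h)\ge\tfrac12|h-\hat h(\pi)|_H^2-o(1)\qquad\text{uniformly in }\pi\in\Pi_K\text{ and }|h|\le R. \tag{14}$$

**Step 2: a low-regret learner has no extra information.** The Fisher information about $h$ in the first $n-1$ episodes is
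$$I_n(h)=\frac1n\sum_{m<n}\mathbb E^{\phi_h}I(\pi_m,\phi_h).$$
The bounded variable $X_n=n^{-1}\sum_{m<n}\Delta(\pi_m,\phi)$ tends to zero in $\mathbb P^\phi$-probability. Over these episodes, $\mathrm{KL}(\mathbb P^{\phi_h}\,\|\,\mathbb P^\phi)\le C|h|^2$. By the data processing inequality, every event $A$ determined by them satisfies
$$\mathbb P^{\phi_h}(A)\log\frac1{\mathbb P^\phi(A)}\le C|h|^2+\log2 .$$
Hence $X_n\to0$ in $\mathbb P^{\phi_h}$-probability as well.

By Lemma 9, for every $\eta>0$ there is $C_\eta$ such that $|I(\pi,\phi)-I(\phi)|\le\eta+C_\eta\Delta(\pi,\phi)$ on $\Pi_K$. Also, $I(\pi,\cdot)$ is uniformly Lipschitz. Therefore $I_n(h)\to I(\phi)$ boundedly.

**Step 3: the van Trees inequality.** Draw $h$ from $\rho$ and run the learner on $\phi_h$. The statistic $\hat h=\hat h(\pi_n)$ is a bounded function of the first $n-1$ episodes and the seeds. The van Trees inequality (Gill and Levit, 1995) gives
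$$\mathbb E(\hat h-h)(\hat h-h)^\top\succeq\Big(\int\rho(h)I_n(h)\,dh+\varepsilon\,\mathrm{Id}\Big)^{-1}.$$
Indeed, the $h$-score $s$ of the joint density has the bracketed matrix as its covariance, and integration by parts gives $\mathbb E[(\hat h-h)s^\top]=\mathrm{Id}$.

Since $\phi$ is a density point, $\int\rho(h)(1-\mathbf 1_E(\phi_h))\,dh\to0$. The right side of (14) is bounded, so after applying (14) we may drop the indicator at a cost of $o(1)$. Together with Step 2, this proves (13).

**Step 4: integration and summation.** By translation invariance, $\int_Enr_n$ is at least the integral over $\phi\in E$ of the integral in (13). Consider any sequence of $n\to\infty$ with $n^{-1}\int_E\operatorname{Regret}(n,\phi)\,d\phi\to0$. Every subsequence has a further subsequence along which $\operatorname{Regret}(n,\phi)/n\to0$ almost everywhere on $E$. Fatou's lemma, followed by monotone convergence as $\varepsilon\downarrow0$, gives
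$$\liminf\int_Enr_n\ge\int_E\kappa. \tag{15}$$

If the limit inferior in the theorem is infinite, there is nothing to prove. Otherwise, let $N_j$ attain it, and let $n_j$ minimize $\int_Enr_n$ over $\log^2N_j\le n\le N_j$. Regret is nondecreasing in $n$, so $n_j^{-1}\int_E\operatorname{Regret}(n_j,\phi)\,d\phi=O(1/\log N_j)$. Thus (15) applies to $(n_j)$. The first assertion follows from
$$\int_E\operatorname{Regret}(N_j,\phi)\,d\phi\ge\Big(\int_En_jr_{n_j}\Big)\sum_{\log^2N_j\le n\le N_j}\frac1n .$$

If the pointwise assertion failed, there would be numbers $a<a'$, an integer $N_0$, and a set $E$ of positive measure on which $\kappa\ge a'$ and $\operatorname{Regret}(N,\phi)\le a\log N$ for all $N\ge N_0$. This contradicts the first assertion. ∎

## Appendix C. Proof for a Single Trajectory

We prove Theorem 6 by establishing the stationary form of each ingredient above. Let $Y$ be a closed ball, centered at the origin, that contains the range of $f$.

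**Dynamic programming.** For continuous $G$ on $Y$, set
$$(\mathcal TG)(y)=\mathbb E\min_u\big[c(y+w,u)+G(f(y+w,u,\phi))\big].$$
Let $\beta<1$ be the largest total variation distance between the laws of $y+w$ and $y'+w$, for $y,y'\in Y$. Then $\mathcal T$ is a $\beta$-contraction in the span seminorm $\operatorname{sp}G=\max G-\min G$. Hence $\mathcal TG=G+J^*$ has a unique solution $(G,J^*)$ with $G(0)=0$, and $G$ is uniformly bounded.

Define $Q=c+G\circ f$, and let $V$ and $U$ be its minimum and its set of minimizers over $u$. Then $G(y)=\mathbb EV(y+w)-J^*$, so $G$ has bounded first and second derivatives on $Y$. Telescoping gives
$$\mathbb E\sum_{t\le N}c(x_t,u_t)-NJ^*=\mathbb E\sum_{t\le N}\big(Q(x_t,u_t)-V(x_t)\big)+O(1). \tag{16}$$
In particular, $J^*$ is the optimal average cost.

For two pairs $(\phi,g)$ and $(\phi',g')$ with $\|g\|,\|g'\|\le R$, contraction gives
$$\operatorname{sp}(G-G')\le\frac{\operatorname{sp}(\mathcal TG'-\mathcal T'G')}{1-\beta}\le C\big([g-g']+|\phi-\phi'|\big). \tag{17}$$
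With $e=g-g'$, it follows that $|V-V'|\le\bar e+C([e]+|\phi-\phi'|)$. Both parts of Lemma 7 now follow as before.

**Genericity.** Section A.2 uses only Lemmas 7 and 8 and the form of $Q$. It therefore shows that almost every stationary task is revealing.

The first two paragraphs of Section A.3 apply with $\nu_\pi$ the stationary law of $(x,u)$. The state marginal of this law has a positive density. So the lexicographic minimum and maximum of $U$ agree almost everywhere, which is uniqueness. Fubini's theorem again gives uniqueness at almost every $\phi$, for almost every task.

**Curvature.** Replace $\Pi_K$ by the stationary feedback laws with $|\pi(x)|\le K(1+|x|)$. Their transition kernels $P_\phi$ all dominate the measure $\alpha$ whose density is the minimum over $y\in Y$ of the density of $y+w$. Let $a>0$ be its mass. The chains are thus uniformly geometrically ergodic, with stationary law $\sum_{k\ge0}\alpha(P_\phi-\alpha)^k$. With $c_\pi(x)=c(x,\pi(x))$,
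$$J(\pi,\phi)=\sum_{k\ge0}\alpha(P_\phi-\alpha)^kP_\phi c_\pi .$$

The $k$th term integrates a product in which $k+1$ factors depend on $\phi$. Its derivatives of order at most three have absolute integrals bounded by $C(k+1)^3(1-a)^k$. A corresponding series represents $I$. This gives the first assertion of Lemma 9.

The stationary law dominates $\alpha$, so $\Delta(\pi,\phi)\ge\int(Q(x,\pi(x))-V(x))\,\alpha(dx)$. If $\Delta(\pi^j,\phi)\to0$ and the optimal policy is unique, then every subsequence has a further one along which $\pi^j\to\pi^*(\phi)$ almost everywhere. Each term of the series for $\nabla^2_\phi J$ and $I$ then converges by dominated convergence. This gives the second assertion of Lemma 9, and Lemma 10 follows.

**Estimation.** Let $\ell_t$ be the loss of the transition from $x_t$ to $x_{t+1}$, and let $\bar\ell_t$ be its conditional mean given $x_1,\dots,x_{t-1}$. The single term $t=1$ does not affect the asymptotics. The odd and even terms of $\sum_t(\ell_t-\bar\ell_t)$ form two martingales, so (10) holds.

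The policy used at time $t$ is determined by $x_1,\dots,x_{t-1}$, and the conditional law of $x_t$ dominates $\alpha$. Hence Lemma 11 holds conditionally at every step. Steps 2 and 3 of Section B.3 then apply unchanged. In particular, the policy $\pi_j$ used in epoch $j$, that is, at times $j^3\le t<(j+1)^3$, satisfies $I(\pi_j,\phi^*)\to I$ in $L^1$.

It remains to check (12). After the first step of epoch $j$, the matrix $\nabla^2\bar\ell_t(\phi^*)$ is a fixed bounded function of $x_{t-1}$ with stationary mean $I(\pi_j,\phi^*)$. By uniform ergodicity, its sum over the first $l$ steps of the epoch is $l\,I(\pi_j,\phi^*)+O(\sqrt l)$ in $L^2$. Up to time $n$, these errors total $O(n^{2/3})$. So (12) holds, and Step 4 of Section B.3 gives
$$j^3\,\mathbb E\,\Delta(\pi_j,\phi^*)\to\kappa(\phi^*).$$
It also shows that the estimate used in epoch $j$ is equivalent to a parameter at expected distance $O(j^{-3/2})$ from $\phi^*$.

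**Regret.** Let $s_j=\sup_x\big(Q(x,\pi_j(x))-V(x)\big)$, with $Q$ and $V$ computed at $\phi^*$. By (17) and the boundedness of $D_\phi f$, the function $Q$ is Lipschitz in $\phi$, uniformly in $(x,u)$. Hence $\mathbb Es_j=O(j^{-3/2})$.

By uniform ergodicity, the first $l$ steps of epoch $j$ contribute $l\,\mathbb E\Delta(\pi_j,\phi^*)+O(\mathbb Es_j)$ to the sum in (16). The errors are summable, and an incomplete final epoch contributes $O(1)$. The regret is therefore
$$\sum_{j\le N^{1/3}}\frac{(j+1)^3-j^3}{j^3}\big(\kappa(\phi^*)+o(1)\big)+O(1)=\big(\kappa(\phi^*)+o(1)\big)\log N.\qquad∎$$
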